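# The computational threshold of shuffled total least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In shuffled total least squares one observes a noisy latent design with $n$ rows, together with a noisy, shuffled and linearly transformed copy of it. The total least-squares estimator is consistent in Procrustes loss for every well-conditioned design once the signal-to-noise ratio diverges, but it requires a search over all permutations. We show that, in dimensions up to a small power of $n$, efficient estimation has a threshold at signal-to-noise ratio $n^3$. Above $n^{3+\epsilon}$, estimation reduces to graph isomorphism and takes quasi-polynomial time. At $n^{3-\epsilon}$, no quasi-polynomial-time estimator is consistent, assuming the subexponential hardness of learning with errors.

## 1 Introduction

Aligning two point clouds without knowing their correspondence is a basic step in image registration and in comparing embeddings of graphs or words. For the case in which both clouds are measured with error, Wang and Sussman (2022) proposed the model
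$$Y_1=X+E_1,\qquad Y_2=\Pi^*XR+E_2. \tag{1.1}$$
The design $X\in\mathbb R^{n\times p}$, the matrix $R\in\mathbb R^{p\times p}$ and the permutation matrix $\Pi^*$ are fixed and unknown, and the noise is Gaussian.

They bounded the loss of the total least-squares (TLS) estimator with no distributional assumption on $X$. Their loss disregards errors caused by symmetries of $X$, so the bound applies even to highly structured designs. They left open whether an efficient algorithm can reliably take the place of this estimator.

Two facts suggest that one might. Without noise, the problem reduces to graph isomorphism, which takes quasi-polynomial time (Babai, 2016). For high-dimensional Gaussian designs and orthogonal $R$, a constant amount of noise can be tolerated in polynomial time (Niu et al., 2026). We determine how much noise an efficient method can tolerate on *every* design.

### 1.1 Contributions

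We prove that the critical signal-to-noise ratio is $n^{3}$, up to arbitrarily small powers of $n$. Above this level we give an estimator that denoises both clouds without knowing their correspondence, and then rounds them to exactly isomorphic colored graphs. Below it, we show that an efficient consistent estimator would solve the learning with errors (LWE) problem. The price of efficient computation is therefore a factor of about $n^3$ in the signal-to-noise ratio.

We also show that the best efficiently attainable approximation factor for the TLS objective on whitened data is $n^4$, in the same sense. The algorithms are unconditional. The lower bounds rest on a standard cryptographic assumption.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 states the assumptions and the loss. Section 4 presents the results, Section 5 describes the estimator, and Section 6 discusses limitations. Appendices A and B prove the theorems, using the lemmas in Appendix C.

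## 2 Background and Related Work

We write $\mathcal P_n$ for the permutation matrices and $\mathcal O(p)$ for the orthogonal matrices. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\kappa(X)=\sigma_1(X)/\sigma_p(X)$. The Wasserstein distance on the line is $W_1$. An event has *overwhelming probability* if it fails with probability $n^{-\omega(1)}$. Throughout, $n$ is sufficiently large.

### 2.1 Latent permutation estimation

For shuffled regression with a single response, Pananjady et al. (2016) proved that least squares is NP-hard, and Hsu et al. (2017) gave an approximation scheme in fixed dimension. Bhattacharjee et al. (2026) solve planar alignment under rotations exactly in polynomial time.

In growing dimension, most results concern Gaussian designs. Wang et al. (2022) and Even et al. (2024) study recovery under an unknown rotation, and Niu et al. (2026) give a polynomial-time algorithm at constant correlation. Li (2025) gives low-degree evidence of hardness for a related detection problem. These results do not determine what is computable uniformly over designs.

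### 2.2 Isomorphism and lattice problems

Exact congruence in unbounded dimension is at least as hard as graph isomorphism (Akutsu, 1998). Approximate graph isomorphism is hard under adversarial perturbations (Arvind et al., 2012; O'Donnell et al., 2014). Bürgisser et al. (2024) relate approximate orbit problems for torus actions to lattice problems, and Bruna et al. (2021) derive statistical hardness from lattice assumptions. Model (1.1) differs from the adversarial problems because its latent clouds are exactly equivalent and all perturbations are Gaussian.

Several of our tools are standard. Representing a linear equation by its local solutions goes back to Cai et al. (1992), and O'Donnell et al. (2014) combined this with randomness to exclude unwanted symmetries. Lemma 5 adapts linearity testing (Blum et al., 1993) and the polynomial encodings used in probabilistically checkable proofs (Arora et al., 1998). We also use Gaussian cloning, as in Brennan et al. (2018), and the cryptographic technique of hiding a small error in larger noise.

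## 3 Problem Setting and Evaluation Criteria

### 3.1 Problem setting

**Assumption 1 (Latent design).** $\kappa(X)=1$.

**Assumption 2 (Coefficient matrix).** $R$ is invertible.

**Assumption 3 (Noise).** The rows of $E_1$ and $E_2$ are independent $N(0,\Sigma)$ vectors, and $\Sigma$ is known.

These follow Wang and Sussman (2022), except that our estimator is given $\Sigma$. Define
$$\mathrm{snr}=\min\{1,\sigma_p(R)^2\}\,\frac{\|X\|_F^2}{n\operatorname{tr}\Sigma}.$$
Let $\mathcal M_n(\delta,a)$ be the set of instances of (1.1) that satisfy these assumptions and have $p\le n^\delta$ and $\mathrm{snr}\ge n^a$.

Only the lower bounds use the next assumption. Let $A\in\mathbb Z_N^{m\times k}$, $s\in\mathbb Z_N^k$ and $u\in\mathbb Z_N^m$ be independent and uniform. Let $e$ have independent $N(0,k^2)$ entries, rounded to integers.

**Assumption 4 (Subexponential LWE).** There is $c_*\in(0,1]$ such that, whenever $k^3\le N\le2^{k^{c_*}}$ and $m\le k^2$, every randomized algorithm running in time $2^{k^{c_*}}$ distinguishes $(A,As+e)$ from $(A,u)$ with advantage tending to zero as $k\to\infty$.

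This assumption is supported by quantum reductions from worst-case lattice problems (Regev, 2009), which hold for any modulus (Peikert et al., 2017).

Quasi-polynomial time means time $\exp(\log^Bn)$ for a constant $B$. We describe algorithms in real arithmetic. As usual, inputs, Gaussian samples and computations are taken to polynomially many bits.

### 3.2 Evaluation metric

The normalized Procrustes quadratic loss and the TLS objective are
$$\mathcal L(\hat\Pi)=\frac{\min_{Q\in\mathcal O(p)}\|\Pi^*X-\hat\Pi XQ\|_F^2}{\|X\|_F^2},\qquad \mathrm{TLS}(\Pi)=\sum_{i>p}\sigma_i^2([Y_2\,|\,\Pi Y_1]).$$
The TLS estimator minimizes $\mathrm{TLS}(\Pi)$ over $\mathcal P_n$. Its consistency, first shown by Wang and Sussman, can be put in the form
$$\mathbb E\,\mathcal L(\hat\Pi_{\rm TLS})\le 16/\mathrm{snr}. \tag{3.1}$$
Indeed, $\sqrt{\mathrm{TLS}(\Pi)}$ is the Frobenius distance to the matrices of rank at most $p$. Two triangle inequalities give
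$$\sum_{i>p}\sigma_i^2([\Pi^*XR\,|\,\hat\Pi_{\rm TLS}X])\le4(\|E_1\|_F^2+\|E_2\|_F^2).$$
By Lemma 1, the left side is at least $\frac12\min\{1,\sigma_p(R)^2\}\|X\|_F^2\,\mathcal L(\hat\Pi_{\rm TLS})$.

## 4 Main Results

**Theorem 1.** Fix $\epsilon\in(0,1)$.

(a) There are $\delta>0$ and a randomized estimator such that, uniformly over $\mathcal M_n(\delta,3+\epsilon)$,
$$\Pr\big(\mathcal L(\hat\Pi)\le n^{-\delta}\big)\to1.$$
The estimator runs in polynomial time with a graph isomorphism oracle, and hence in quasi-polynomial time.

(b) Suppose Assumption 4 holds. For every $\delta>0$ and $B\ge1$ there is $c>0$ such that every randomized estimator running in time $\exp(\log^Bn)$ satisfies
$$\liminf_{n\to\infty}\ \inf_{\mathcal M_n(\delta,3-\epsilon)}\Pr\big(\mathcal L(\hat\Pi)\le c\big)=0.$$
This remains true when $R$ is orthogonal and $\Sigma$ is a multiple of the identity.

On the instances in part (b), TLS has expected loss at most $16n^{-3+\epsilon}$, while efficient methods have loss bounded away from zero. This includes the alternating algorithms of Wang and Sussman, with any efficient initialization and any polynomial number of restarts and iterations.

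The exponent 3 can be understood through a vernier scale. Take two concentric regular polygons with coprime numbers of vertices $q$ and $q'$, both of order $n$. Cyclic relabelings change their relative angle in steps of $2\pi/(qq')\asymp n^{-2}$. Averaging over the vertices measures this angle to accuracy $(n\cdot\mathrm{snr})^{-1/2}$. The two quantities are equal when $\mathrm{snr}\asymp n^3$.

Below that level, the pair of polygons stores a residue modulo $qq'$ whose last digits cannot be read. Such residues, linked by linear equations, encode an LWE instance. Part (a) shows that no design can use the noise more effectively than this.

The same construction settles the approximability of the objective. Call the data *whitened* if $Y_1^TY_1=Y_2^TY_2=I_p$. An *$\alpha$-approximation* returns, with probability at least $1/2$, a permutation with $\mathrm{TLS}(\hat\Pi)\le\alpha\min_\Pi\mathrm{TLS}(\Pi)+2^{-n}$. The additive term allows for rounding.

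**Theorem 2.** For whitened data there is a quasi-polynomial-time $32n^4$-approximation. Under Assumption 4, there is no quasi-polynomial-time $n^{4-\epsilon}$-approximation for any $\epsilon>0$, even for whitened data.

## 5 Methods

We now describe the estimator of Theorem 1(a). Set
$$\eta=\frac{\epsilon}{20},\quad T=\lceil1/\eta\rceil,\quad\gamma=\frac{\eta}{10T},\quad\delta=\frac\gamma{10},\quad\theta=n^{-\eta},\quad\lambda=n^{-\gamma},$$
$$K=\lceil5T\theta^{-1}\log n\rceil,\quad\nu=p\sqrt K\,n^{-(3+\epsilon)/2}\log n,\quad\tau_t=\sqrt p\,(5\lambda^{-2})^t\nu\log n.$$
For $p\le n^\delta$, these choices give
$$n^{3/2}\tau_T\le\theta^9. \tag{5.1}$$

### 5.1 Splitting at gaps

Call the two clouds *sides*. We maintain a partition of each side, with the classes paired across sides. The partition is *valid* if $\Pi^*$ maps each class onto its partner.

Suppose a statistic is computed for every point of a paired class, and that true partners receive values within $t$ of each other. Pool the values from both sides and cut at every gap larger than $t$. Given several statistics, repeat this on the resulting parts until no cut is possible. We call this *splitting with tolerance $t$*.

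Splitting preserves validity. In each final part, consecutive pooled values of each statistic differ by at most $t$. Consecutive values from one side therefore differ by at most $3t$.

### 5.2 The estimator

1. **Copies.** Produce independent whitened copies of each side, with noise level $\nu$ (Lemma 2). Each later step uses fresh copies.
2. **Norms.** Split by $\max\{1,\|y_i\|\}$ with tolerance $\tau_0$. Let $\mathcal D$ be the map that projects each row onto the unit ball.
3. **Refinement.** Write $z_i$ for the rows of $\mathcal D(Y)$. Refine the partition until each class $O$ has a set $V_O\subset\mathbb R$ of length at most $\theta$ that contains most entries of every row of its Gram matrix (Lemma 3).
4. **Denoising.** For each class, put $\phi(x)=\int_0^x\mathbf 1\{u\notin V_O\}\,du$ and
$$H(a;Z)=(S+\lambda I)^{-1}\frac1{|O|}\sum_{j\in O}\phi(\langle a,z_j\rangle)z_j,\qquad S=\frac1{|O|}\sum_{j\in O}z_jz_j^T. \tag{5.2}$$
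Update $\mathcal D$ by following it with the map that sends $z_i$ to the projection of $H(z_i;Z)$ onto the unit ball. Perform Steps 3 and 4 a total of $T$ times.
5. **Isomorphism.** Apply $\mathcal D$ to one copy of each side. For classes $O,O'$, split $O\times O'$ by $\langle z_i,z_j\rangle$ with tolerance $12\tau_T/\sqrt{\min\{|O|,|O'|\}}$. Give every part its own color. Return an isomorphism between the two edge-colored directed graphs.

The function $\phi$ is close to the identity, but it is flat at most of the observed inner products. Step 4 therefore moves the points very little, while removing most of each point's dependence on its own noise.

## 6 Discussion

Theorem 1 locates the threshold for efficient estimation over all designs. It also shows that an efficient method at ordinary noise levels needs more than good conditioning, for example a random design or a small dimension.

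The lower bound is conditional, and its designs are highly structured and of growing dimension. The estimator is not intended for practical use. It assumes that $\Sigma$ is known and that $p$ is at most a small power of $n$, and its rate $n^{-\delta}$ is far slower than (3.1). The best efficient rate above the threshold remains open, as does the threshold when $p$ is comparable to $n$.

## Appendix A: Proof of Theorem 1

For part (a), we show that denoising reduces the fluctuation of a point by about the square root of the size of its class. For part (b), we turn an LWE instance into two clouds that are nearly congruent when a secret exists and far from congruent otherwise. Notation is local to each part and its lemmas.

### A.1 Part (a)

Condition on the event of Lemma 2. All later steps commute with rotating or relabeling either side. For the analysis we may therefore assume that $\Pi^*=I$ and that each copy of side $a$ has the form
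$$Y=X_0+\Delta_a+\nu\Gamma,\qquad X_0^TX_0=(n/p)I,\qquad\|\Delta_a\|_F\le\nu,$$
where $\Gamma$ is a fresh standard Gaussian matrix. While the partition is valid, both sides use the same classes and the same map $\mathcal D$.

We use Gaussian concentration in the following form. Let $F$ be a real function determined by earlier steps. Suppose it is $L$-Lipschitz in Frobenius norm on a set that contains a fresh copy of either side with overwhelming probability. Then there is a number $\bar F$, common to both sides, such that with overwhelming probability
$$|F(Y)-\bar F|\le\tfrac12L\nu\log n. \tag{A.1}$$
To see this, extend $F$ to an $L$-Lipschitz function on the whole space and take $\bar F=\mathbb EF(X_0+\nu\Gamma)$. We apply (A.1) only polynomially many times.

**Fluctuations after denoising.** Initially $\mathcal D$ is 1-Lipschitz. By (A.1), each $z_i$ then lies within $\rho_i=\tau_0$ of a fixed point of the unit ball.

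Apply Lemmas 3 and 4 alternately, $T$ times. The whole procedure uses fewer than $K$ copies. Let $m_i$ be the size of the final class of $i$. Classes only shrink, so the final fluctuation radius satisfies
$$\rho_i\le\theta^{T/2}\tau_0+\sum_{t=1}^T\frac{\tau_t}{\sqrt{m_i}}\le\frac{3\tau_T}{\sqrt{m_i}}.$$
Corresponding inner products on the two sides differ by at most $2\rho_i+2\rho_j$, which is within the tolerance of Step 5. Hence the true permutation is an isomorphism of the colored graphs.

Finding an isomorphism of edge-colored directed graphs reduces in polynomial time to graph isomorphism. The latter is solvable in quasi-polynomial time (Babai, 2016). Let $g$ be the isomorphism returned.

For classes of sizes $m\le m'$, the inner products of a single color lie in an interval of length at most
$$2mm'\cdot\frac{12\tau_T}{\sqrt m}\le24n^{3/2}\tau_T\le\theta.$$
Thus $g$ preserves the classes and, with superscripts denoting the sides,
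$$|\langle z_i^1,z_j^1\rangle-\langle z^2_{g(i)},z^2_{g(j)}\rangle|\le\theta\quad\text{for all }i,j. \tag{A.2}$$

**The loss.** Let $x_j$ be the rows of $X_0$. Let $r_i$ be the minimum of $\max\{1,\|x_j\|\}$ over the Step 2 class containing $i$. Then $r_{g(i)}=r_i$ and $\sum_i r_i^2\le2n$. Let $\tilde X_a$ have rows $r_iz_i^a$.

With overwhelming probability, the $j$th row of every copy lies within $\tau_0/2$ of $x_j$. The Step 2 statistic has range at most $2n\tau_0$ on each class. Before denoising, $r_iz_i^a$ is therefore within $\theta$ of $x_i$. Since $r_i$ is constant on every later class, Lemma 4(ii) gives
$$\|\tilde X_a-X_0\|_F=O(\sqrt{np\lambda}).$$
By (A.2), the Gram matrices of $\tilde X_1$ and $\tilde X_2$, aligned by $g$, differ by at most $2n\theta$ in Frobenius norm. Consequently,
$$\|X_0X_0^T-\hat\Pi X_0X_0^T\hat\Pi^T\|_F=O(n\sqrt{p\lambda}).$$
Lemma 1 now gives $\mathcal L(\hat\Pi)=O(p^2\lambda)\le n^{-\delta}$. ∎

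### A.2 Part (b)

**Parameters.** Set $d=\lceil(3B+1)/c_*\rceil$ and $w=2^{2d+5}$. Fix an integer $h\ge\max\{2w,40/\epsilon,2/\delta\}$. Implicit constants may depend on $d$ and $h$. For a large integer $\ell$, put
$$k=\ell^d,\qquad m=\ell^{d+4},\qquad r=2^{\ell^3}.$$
Choose $2h$ distinct primes in $[r,2r]$. Let $q$ and $q'$ be the products of the first $h$ and the last $h$ of them, and let $N=qq'$. Choose integers $\alpha,\alpha'$ such that
$$\alpha/q-\alpha'/q'=1/N. \tag{A.3}$$

We are given $(A,b)$, where $b$ is either $As+e$ or uniform. With probability $1-o(1)$, no row of $A$ vanishes modulo any of the primes. Assume this holds.

Apply Lemma 5 modulo each prime, using disjoint sets of variables. Each $s\in\mathbb Z_N^k$ then determines an assignment $\mathrm{Enc}(s)$ to all the variables. For each output index $o=(i,\omega)$, there is one output variable per prime.

**Clusters.** Create one cluster for each equation, involving the variables of that equation. For each $o$, create two more clusters $P_o$ and $P'_o$. They involve the output variables indexed by $o$ for the primes dividing $q$ and $q'$, respectively. The number of clusters is $2^{O(\ell^2\log\ell)}=r^{o(1)}$.

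A *local assignment* of a cluster is the restriction of some $\mathrm{Enc}(s)$ to its variables. By the Chinese remainder theorem, the local assignments of $P_o$ and $P'_o$ are all the residues modulo $q$ and $q'$, respectively.

**Coordinates.** The ambient space is an orthogonal sum of three kinds of blocks.

- Suppose a variable $v$ belongs to $\deg v\ge1$ clusters and takes $r_v$ values as $s$ varies. Its block is $\mathbb R^{r_v}\otimes\mathbb R^{d_v}$, where $d_v=\lceil r\deg v/r_v\rceil$. Thus $r\deg v\le r_vd_v\le3r\deg v$.
- Each index $o$ has a block $\mathbb R^2\otimes\mathbb R^r$, shared by $P_o$ and $P'_o$.
- Each cluster has a private block $\mathbb R^r$, in which we draw $r^5$ independent Haar orthonormal bases.

For the first two kinds, a *tag* is a signed coordinate vector of the second factor. For a private block, a tag is a signed vector from one of its bases. The total dimension satisfies $p\le r^2$.

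**Points.** A cluster has one point for each local assignment and each choice of tags for its blocks. The component in a variable block is $e_{\text{value}}\otimes\text{tag}$. The component in the private block is the tag.

Write $\mathrm{cir}(x)=(\cos2\pi x,\sin2\pi x)$. For $o=(i,\omega)$ and local assignment $t$, the component in the shared block is
$$\mathrm{cir}(\alpha t/q)\otimes\text{tag}\quad\text{for }P_o,\qquad\mathrm{cir}(\alpha't/q'+b_i/N)\otimes\text{tag}\quad\text{for }P'_o.$$
All other components are zero.

An equation cluster has $O(r^{2w+6})$ points. Output variables have degree two, so $P_o$ and $P'_o$ have $O(r^{h+7})$ points. Put $M=r^{h+8}$. Repeat the points of each cluster equally often, so that its size lies in $[M,2M]$. The total number of points satisfies $r^{h+8}\le n\le r^{h+9}$, and hence $p\le n^\delta$.

We next compute the sum of the outer products of the points. The independent signs cancel all terms between blocks. Each variable is uniform over its $r_v$ values in every cluster containing it. Regular polygons and orthonormal bases are isotropic. The sum is therefore scalar on each block, with a scalar in $[M/(3r),2M/r]$ that depends on neither $b$ nor the bases.

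Rescale each block to make this scalar $M/(3r)$. The squared scale factors lie in $[1/6,1]$. Call the resulting design $X_b$. It satisfies $\kappa(X_b)=1$, and its squared row norms lie in $[1/6,h+2]$. We construct $X_0$ and $X_b$ with the same bases.

**The LWE case.** Adding $\mathrm{Enc}(s)$ to every local assignment maps the points of $X_0$ bijectively to those of $X_{As}$. This map permutes the coordinates of each variable block. By (A.3), it rotates both polygons with index $(i,\omega)$ through the same angle $2\pi\alpha(As)_i/q$. Hence
$$X_{As}=\Pi^*X_0Q$$
for a permutation matrix $\Pi^*$ and an orthogonal $Q$.

If $b=As+e$, then $\|e\|_\infty\le k^2$ with probability $1-o(1)$. On this event,
$$\|X_b-X_{As}\|_F^2\le n(2\pi k^2/N)^2. \tag{A.4}$$
Our parameters satisfy
$$\frac{pk^4n^{4-\epsilon}}{N^2}\le r^{3+(4-\epsilon)(h+9)-4h}\le r^{-1}. \tag{A.5}$$

**The distinguisher.** Form $Y_1$ and $Y_2$ by adding independent $N(0,\sigma^2)$ entries to $X_0$ and $X_b$, where $\sigma^2=\|X_0\|_F^2/(pn^{4-\epsilon})$.

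By (A.4) and (A.5), $\|X_b-X_{As}\|_F/\sigma\to0$ in the LWE case. Conditional on $A,s,e$ and the bases, the data are then within $o(1)$ in total variation of model (1.1), with $X=X_0$, $R=Q$ and $\mathrm{snr}=n^{3-\epsilon}$.

Run the estimator, and accept if
$$\min_{Q'\in\mathcal O(p)}\|X_b-\hat\Pi X_0Q'\|_F^2<c_0n,$$
where $c_0$ is the constant in Lemma 6. The minimum is computed by a singular value decomposition.

Take $c=c_0/(4(h+2))$. In the LWE case, $\mathcal L(\hat\Pi)\le c$ and (A.4) imply acceptance. For uniform $b$, Lemma 6 shows that acceptance has probability $o(1)$. If part (b) were false, the distinguishing advantage would therefore be bounded away from zero.

Since $\log n=O(\ell^3)$, the total running time and the modulus $N$ are both at most $2^{k^{c_*}}$. Also $m\le k^2$. This contradicts Assumption 4. ∎

## Appendix B: Proof of Theorem 2

**The algorithm.** Put $P_a=Y_aY_a^T$ and $\Delta_*=\min_\Pi\|P_2-\Pi P_1\Pi^T\|_F$. Try every power of two $\Delta$ between $2^{-n}$ and $2n$. For each one, color the entries of both matrices using a common, uniformly shifted grid of width $2n\Delta$, and search for an isomorphism.

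Suppose $\Delta\ge\Delta_*$. Under a minimizing permutation, the absolute differences between entries sum to at most $n\Delta$. With probability at least $1/2$, no grid point separates a corresponding pair, so an isomorphism exists. Any isomorphism has Frobenius error at most $2n^2\Delta$.

Return the permutation found with the smallest TLS objective. By Lemma 1,
$$2\,\mathrm{TLS}(\Pi)\le\|P_2-\Pi P_1\Pi^T\|_F^2\le4\,\mathrm{TLS}(\Pi).$$
The smallest guess $\Delta\ge\Delta_*$ is at most $\max\{2\Delta_*,2^{-n}\}$, which gives the stated guarantee.

**The lower bound.** We may assume $\epsilon<1$. Use $(X_0,X_b)$ from Appendix A.2 as the data. They are whitened up to a common scalar. By Lemma 1 and (A.4), the optimum is $O(nk^4/N^2)$ in the LWE case. By Lemma 6, it is at least $c_0n/2$ in the uniform case. By (A.5), an $n^{4-\epsilon}$-approximation distinguishes the two cases. ∎

## Appendix C: Technical Lemmas

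**Lemma 1.** Let $U,U'\in\mathbb R^{n\times p}$ have orthonormal columns, and put $t=\sum_{i>p}\sigma_i^2([U|U'])$. Then
$$\min_{Q\in\mathcal O(p)}\|U-U'Q\|_F^2=2t,\qquad2t\le\|UU^T-U'U'^T\|_F^2\le4t.$$

*Proof.* Let $c_i\in[0,1]$ be the singular values of $U^TU'$. The squared singular values of $[U|U']$ are $1\pm c_i$, so $t=\sum(1-c_i)$. The other two quantities are $2\sum(1-c_i)$ and $2\sum(1-c_i^2)$. ∎

**Lemma 2 (Copies).** Consider an instance in $\mathcal M_n(\delta,3+\epsilon)$, and let $X_0=\sqrt n\,X/\|X\|_F$. After a preliminary step that succeeds with probability $1-o(1)$, one can produce $K-1$ conditionally independent copies of each side, with independent $N(0,\nu^2)$ noise entries. Their means are within $\nu$ in Frobenius norm of $X_0Q_1$ and $\Pi^*X_0Q_2$, respectively, for some orthogonal $Q_1,Q_2$.

*Proof.* For either side $Y$, draw independent matrices $\Xi_1,\dots,\Xi_K$ with independent $N(0,K\Sigma)$ rows, and let $\bar\Xi$ be their average. The matrices $Y+\Xi_j-\bar\Xi$ are jointly Gaussian and uncorrelated, and hence independent. They have the same mean as $Y$ and row covariance $K\Sigma$.

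Write the first copy as $(U+F)S$, where $US$ is its mean and $U$ is $X/\sigma_1(X)$ or $\Pi^*X/\sigma_1(X)$. The rows of $F$ have covariance at most $\beta^2I$, where $\beta^2=Kp\,n^{-4-\epsilon}$. Write $(U+F)^T(U+F)=I+C$. Then
$$\mathbb E\|C\|_F\le2p\beta+np\beta^2\le3p\beta.$$
Thus $\|C\|_F\le p\beta\log n$ with probability $1-o(1)$.

Multiply the remaining copies on the right by $W=\sqrt{n/p}\,(S^T(I+C)S)^{-1/2}$, which is computable from the first copy. We have $SW=\sqrt{n/p}\,(I+C)^{-1/2}Q$ for some orthogonal $Q$. The new mean is therefore within $\sqrt{n/p}\,\|C\|_F\le\nu$ of $\sqrt{n/p}\,UQ$.

The new row covariance $KW^T\Sigma W$ is known, and it is at most $2Kn^{-3-\epsilon}I\preceq\nu^2I$. Add independent noise to make it exactly $\nu^2I$. ∎

For Lemmas 3 and 4, work in the setting of Appendix A.1. Suppose that $\mathcal D$ is $L$-Lipschitz and produces rows in the unit ball. Put $\tau=\sqrt p\,L\nu\log n$, and assume $n^{3/2}\tau\le\theta^9$, as in (5.1).

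Call a copy *typical* if each $z_i$ is within $\tau/2$ of the center obtained by applying (A.1) to its coordinates. Copies are typical with overwhelming probability. The inner products $G_{ij}=\langle z_i,z_j\rangle$ of any two typical copies differ by at most $2\tau$.

A class $O$ is *settled* if we have found a finite union of intervals $V_O$, of total length at most $\theta$, with the following property. In some typical copy, for every $i\in O$,
$$[G_{ij}-3\tau,G_{ij}+3\tau]\subset V_O\quad\text{for all but }9\theta|O|\text{ indices }j\in O.$$

**Lemma 3 (Refinement).** With overwhelming probability, any valid partition can be refined in polynomial time to a valid partition into settled classes. This uses at most $2\theta^{-1}\log n+4$ copies per side.

*Proof.* We show that two copies per side suffice to divide a class $O$ of size $m$ into parts that are either settled or of size at most $(1-\theta)m$. Repeating this on all unsettled classes simultaneously proves the lemma.

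*Step 1: labels.* For a given copy, let $\mu_i=m^{-1}\sum_{j\in O}\delta_{G_{ij}}$. A superscript $\circ$ denotes the first copy of side 1.

Using the first copy of each side, split $O$ by all the statistics $i\mapsto W_1(\mu_i,\mu_a^\circ)$, $a\in O$, with tolerance $2\tau$. We are done unless some part $O'$ has more than $(1-\theta)m$ points.

Choose $a_0\in O'$. Define labels $l_i=W_1(\mu_i,\mu_{a_0}^\circ)$, and put $D=\max_{i\in O'}l_i^\circ$. The labels $l_i^\circ$, $i\in O'$, run from $0$ to $D$ with gaps at most $6\tau$. For any two copies,
$$|l_i-l_i'|\le\|z_i-z_i'\|+\|Z-Z'\|_F/\sqrt m,\qquad\text{so}\qquad\|l-l'\|_2\le2\|Z-Z'\|_F. \tag{C.1}$$
For typical copies we also have $|l_i-l_i'|\le2\tau$.

Put $h=20\tau/\theta$. Suppose first that $D\le\sqrt m\,h\log^3n$. Let $V_{O'}$ be the $(D/\theta+3\tau)$-neighborhood of the support of $\mu_{a_0}^\circ$. Its length is $O(m^{3/2}\tau\theta^{-2}\log^3n)\le\theta$. Markov's inequality, applied to an optimal coupling for each row, shows that it settles $O'$. From now on, assume $D>\sqrt m\,h\log^3n$.

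*Step 2: label windows of comparable size.* Take centers $v\in[0,D]$ spaced $20h\log n$ apart. For each center, let $n_u$ count the $j\in O'$ with $|l_j^\circ-v|\le uh$. Since $n_1\ge1$ and all the counts are at most $n$, there is a positive integer $u\le2\log_2n+1$ with $n_{u+2}\le2n_u$.

Let $J_v$ and $J_v^+$ be the sets counted by $n_u$ and $n_{u+2}$. Let $\psi_v$ equal one within distance $uh$ of $v$, vanish beyond distance $(u+1)h$, and be linear in between. In every typical copy, $\psi_v(l_j)=0$ for $j\in O'\setminus J_v^+$. The sets $J_v^+$ are disjoint.

By pigeonholing, we can retain $M$ centers and choose $b$ such that
$$b\le|J_v|\le|J_v^+|\le4b,\qquad Mb\le m,\qquad M\ge\frac{D}{40h\log^2n}\ge\sqrt m. \tag{C.2}$$

*Step 3: a statistic that averages the label noise.* For $i\in O'$, define $\pi_{i,v}=\sum_{j\in O'}\psi_v(l_j)\delta_{G_{ij}}$. Compare tuples of such measures by
$$d(\pi,\pi')=\frac1{Mb}\sum_v\sup_f\Big|\int f\,d(\pi_v-\pi_v')\Big|,$$
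where $f:\mathbb R\to[0,1]$ ranges over the $(1/D)$-Lipschitz functions. This distance is computable by linear programming.

For two typical copies,
$$d(\pi_i,\pi_i')\le\frac1{Mb}\sum_v\sum_{j\in J_v^+}\left(\frac{|l_j-l_j'|}h+\frac{|G_{ij}-G_{ij}'|}D\right).$$
There are at most $4Mb$ terms. Bounding each term separately gives
$$d(\pi_i,\pi_i')\le16\tau/h\le\theta. \tag{C.3}$$
Using (C.1) and the Cauchy–Schwarz inequality instead gives
$$d(\pi_i,\pi_i')\le\Lambda\|Z-Z'\|_F,\qquad\Lambda=\frac4{h\sqrt{Mb}}+\frac8D.$$

Evaluate the statistics $F_a(i)=d(\pi_i,\pi_a^\circ)$, $a\in O'$, on the second copy of each side. By (A.1), true partners receive values within $t=\Lambda\tau$ with overwhelming probability. Split $O'$ by these statistics with tolerance $t$. We are done unless some part $O''$ has more than $(1-\theta)m$ points. In that case we keep $O'$ whole and show that it can be settled.

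*Step 4: a small covering.* Choose a maximal set $\mathcal N\subset O''$ whose tuples $\pi_a^\circ$ are at pairwise distance greater than $6\theta$. Suppose $|\mathcal N|\ge2$, and let $a\in\mathcal N$.

By (C.3), $F_a(a)\le\theta$, while some value of $F_a$ on $O''$ exceeds $5\theta$. On side 1 these values have gaps at most $3t$. Hence at least $\theta/(3t)$ indices satisfy $F_a(i)\le2\theta$. By (C.3) and the triangle inequality, these index sets are disjoint for different $a\in\mathcal N$. In all cases, therefore,
$$|\mathcal N|\le1+3tm/\theta. \tag{C.4}$$

*Step 5: exchanging rows and columns.* Put
$$P_v=\{G_{aj}^\circ:a\in\mathcal N,\ j\in J_v^+\},\qquad f_v(x)=\min\{1,\operatorname{dist}(x,P_v)/D\}.$$
For $a\in\mathcal N$, the function $f_v$ vanishes on the support of $\pi_{a,v}^\circ$. By maximality of $\mathcal N$, every $i\in O''$ therefore satisfies
$$\frac1{Mb}\sum_v\sum_{j\in J_v}f_v(G_{ij}^\circ)\le6\theta.$$
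Average over $i$. Since there are at least $Mb$ pairs $(v,j)$, one of them satisfies $\sum_{i\in O''}f_v(G_{ij}^\circ)\le6\theta m$.

The Gram matrix is symmetric and $|O\setminus O''|<\theta m$. Thus $\mu_j^\circ$ puts mass at least $1-7\theta$ within distance $D$ of $P_v$. Every $i\in O'$ has $W_1(\mu_i^\circ,\mu_j^\circ)\le2D$. Hence $\mu_i^\circ$ puts mass at least $1-8\theta$ within distance $3D/\theta$ of $P_v$.

Let $V_{O'}$ be the $(4D/\theta)$-neighborhood of $P_v$. It remains to bound its length. By (C.2),
$$bD=O(mh\log^2n),\qquad tbD=\tau\left(\frac{4D\sqrt b}{h\sqrt M}+8b\right)=O(\tau\sqrt m\log^2n).$$
By (C.4), the length is at most
$$\frac{32bD}\theta\left(1+\frac{3tm}\theta\right)=O(m^{3/2}\tau\theta^{-2}\log^2n)\le\theta.$$
So $O'$ is settled. ∎

**Lemma 4 (Denoising).** Suppose all classes are settled, and let $\mathcal D^+$ be the map after Step 4 of Section 5.2. Then:

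(i) $\mathcal D^+$ is $5\lambda^{-2}L$-Lipschitz.

(ii) For every input and every class $O$, $\sum_{i\in O}\|z_i^+-z_i\|^2\le p\lambda|O|$.

(iii) Suppose a fresh copy of either side satisfies $\|z_i-c_i\|\le\rho_i\le\tau$ with overwhelming probability, for a fixed $c_i$ in the unit ball. Then the same holds for $z_i^+$, with a new center and with radius
$$\rho_i^+=\sqrt\theta\,\rho_i+2\lambda^{-2}\tau/\sqrt{|O|}\le5\lambda^{-2}\tau.$$

*Proof.* The function $\phi$ is 1-Lipschitz, with $|\phi(x)|\le|x|$ and $|\phi(x)-x|\le\theta$. Projection onto the unit ball is nonexpansive.

(i) The function $H(a;Z)$ is $\lambda^{-1}$-Lipschitz in $a$. Let $Z_O$ denote the rows in $O$. For $\|a\|\le1$, both averages in (5.2) are $(2/\sqrt{|O|})$-Lipschitz in $Z_O$. The resolvent identity gives
$$\|H(a;Z)-H(a;Z')\|\le4\lambda^{-2}\|Z_O-Z_O'\|_F/\sqrt{|O|}. \tag{C.5}$$
Combining the two bounds and summing squares over all rows proves (i).

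(ii) We have
$$H(z_i;Z)-z_i=-\lambda(S+\lambda I)^{-1}z_i+(S+\lambda I)^{-1}\frac1{|O|}\sum_{j\in O}(\phi(G_{ij})-G_{ij})z_j.$$
The mean square of the first term over $i\in O$ is $\lambda^2\operatorname{tr}(S(S+\lambda I)^{-2})\le p\lambda/4$. The second term has norm at most $\theta/\lambda\le\sqrt\lambda/2$.

(iii) For all but $9\theta|O|$ indices $j$, the numbers $\langle z_i,z_j\rangle$ and $\langle c_i,z_j\rangle$ lie in a common interval on which $\phi$ is constant. Hence
$$\|H(z_i;Z)-H(c_i;Z)\|\le9\theta\rho_i/\lambda\le\sqrt\theta\,\rho_i.$$
By (C.5) and (A.1), applied to each coordinate, $H(c_i;Z)$ is within $2\lambda^{-2}\tau/\sqrt{|O|}$ of a fixed vector. Take the projection of that vector onto the unit ball as the new center. ∎

**Lemma 5 (Local encoding).** Fix $d$, and put $J=2d+4$, $k=\ell^d$ and $m=\ell^{d+4}$. There is a set $\Omega$ with $\log|\Omega|=O(\ell^2\log\ell)$ for which the following holds.

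Let $\mathbb F$ be a prime field with more than $\ell^2$ elements, and let $A\in\mathbb F^{m\times k}$. In time polynomial in $|\Omega|$ and $\log|\mathbb F|$, one can construct a list of $(2J+2)m|\Omega|$ homogeneous linear equations, each involving at most $2^{J+1}$ variables. The variables include outputs $t_{i,\omega}$, for $(i,\omega)\in[m]\times\Omega$, each occurring in exactly one equation. Moreover:

(i) There is an explicit linear map $s\mapsto\mathrm{Enc}(s)$ into the set of solutions, under which $t_{i,\omega}=(As)_i$.

(ii) If an assignment violates a fraction $\zeta$ of the equations, then there is an $s$ such that $t_{i,\omega}=(As)_i$ for all but a fraction $O(\zeta+1/\ell)$ of the pairs $(i,\omega)$.

The implicit constants depend only on $d$.

*Proof. Polynomials.* Index the rows of $A$ by $\{0,\dots,\ell-1\}^{d+4}$ and its columns by $\{0,\dots,\ell-1\}^d$. In $J$ formal variables $(x,y)$, define
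$$S(x)=\sum_js_jx^j,\qquad\tilde A(x,y)=\sum_{i,j}A_{ij}x^{(\ell-1)\mathbf 1-j}y^i,\qquad W=\tilde AS.$$
The coefficient of $x^{(\ell-1)\mathbf 1}y^i$ in $W$ is $(As)_i$.

A polynomial $P$ with individual degrees below $2\ell$ and coefficients $P_a$ defines a multilinear form
$$P[u]=\sum_aP_a\prod_{e=1}^Ju_{e,a_e},\qquad u\in(\mathbb Z^{2\ell})^J.$$
Call a vector *small* if its entries lie in $\{0,\dots,\ell^{4\ell}\}$. We use three families of small arguments.

- The argument $u^{(i)}$ consists of coordinate vectors and extracts the coefficient just mentioned.
- For $\xi\in[\ell^2]^J$, the argument $u(\xi)$ has blocks $(1,\xi_e,\dots,\xi_e^{2\ell-1})$. It evaluates $P$ at $\xi$.
- The argument $u'(\xi)$ is obtained from $u(\xi)$ by setting entries to zero. It evaluates only those monomials of $P$ that are free of $y$ and have individual degrees below $\ell$.

*Equations.* Let $\mathcal B=\{0,\dots,\ell^{4\ell+2}\}^{2\ell}$ and $\Omega=\mathcal B^J\times\mathcal B^2\times[\ell^2]^J$. Apart from the outputs, the variables are the entries of two tables $f_S$ and $f_W$, indexed by $(\mathcal B+\mathcal B)^J$.

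Let $\partial_v^ef(z)$ be the change in $f$ when $v$ is added to block $e$ of $z$. Put $f\{u;z\}=\partial_{u_1}^1\cdots\partial_{u_J}^Jf(z)$. Write $z^{e\leftarrow a}$ for $z$ with block $e$ replaced by $a$. For each $i$ and each $\omega=(z,a,v,\xi)$, include the equations
$$\partial_v^ef(z)=\partial_v^ef(z^{e\leftarrow a})\qquad(e\le J,\ f\in\{f_S,f_W\}), \tag{C.6}$$
$$f_W\{u(\xi);z\}=\tilde A(\xi)f_S\{u'(\xi);z\}, \tag{C.7}$$
$$t_{i,\omega}=f_W\{u^{(i)};z\}. \tag{C.8}$$
Repeated equations are kept. Setting $f_S=S[\cdot]$, $f_W=W[\cdot]$ and $t_{i,\omega}=(As)_i$ satisfies them all. This proves (i).

*Decoding.* We may assume that $\zeta+1/\ell$ is small, since (ii) is otherwise trivial. Say that an event *usually* holds if it fails with probability $O(\zeta+1/\ell)$. Each family of equations usually holds. Adding a small vector to a uniform element of $\mathcal B$ changes its law by $O(1/\ell)$ in total variation.

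Fix a table $f$ and any small $u$. With shifts taken in block $e$,
$$\partial_{u_e}^ef(z)=\partial_{u_e+v}^ef(z)-\partial_v^ef(z+u_e).$$
Apply (C.6) to both terms. This shows that resampling block $e$ of $z$ usually leaves $\partial_{u_e}^ef(z)$ unchanged. The same holds for $f\{u;z\}$, which is a signed sum of $2^{J-1}$ such differences at slightly shifted points.

Resampling all the blocks shows that $f\{u;z\}=f\{u;z'\}$ usually holds for independent $z,z'$. Thus, for every small $u$, the quantity $f\{u;z\}$ usually equals a single value $g(u)$.

The identity $\partial_{v+v'}^ef(z)=\partial_v^ef(z)+\partial_{v'}^ef(z+v)$ and a union bound show that $g$ is additive in each block whenever all three arguments are small. Expanding each block into coordinate vectors gives $g(u)=P[u]$ for all small $u$, for some polynomial $P$.

Let $W$ be the polynomial obtained from $f_W$. Let $S$ be the part of the polynomial obtained from $f_S$ that $u'$ evaluates, and let $s$ be its coefficient vector. By (C.7), $W-\tilde AS$ usually vanishes on $[\ell^2]^J$. Its total degree is below $2J\ell$. By the Schwartz–Zippel lemma, a nonzero polynomial of this degree vanishes on at most a fraction $2J/\ell$ of that grid. Hence $W=\tilde AS$, and (C.8) proves (ii). ∎

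**Lemma 6 (Random instances cannot be aligned).** For the designs of Appendix A.2, there is $c_0>0$, depending only on $d$ and $h$, such that for uniform $b$, with probability $1-o(1)$,
$$\min_{\Pi\in\mathcal P_n,\ Q\in\mathcal O(p)}\|X_b-\Pi X_0Q\|_F^2\ge c_0n.$$

*Proof.* Choose an absolute constant $\beta\in(0,1/10)$ so small that, for uniform $t\in\mathbb Z_N$, large $N$ and every real $a$,
$$\Pr\big(\big||\cos(2\pi t/N)|-a\big|\le6\beta\big)\le1/16. \tag{C.9}$$
Put $\beta_0=\beta/(2\sqrt{h+2})$. We take $c_0$ sufficiently small in terms of $d$ and $h$. We first establish two events of probability $1-o(1)$.

*Event 1: clusters cannot be exchanged.* Fix a cluster and a matrix $Q_0\in\mathcal O(p)$. Suppose a point $x$ of this cluster in $X_0$ satisfies $\|xQ_0-x'\|\le\beta$, for some point $x'$ in another cluster of $X_b$. Then the private tag of $x$ lies in one of at most $n$ balls of radius $\sqrt6\beta<1/4$. These balls do not depend on the bases of the fixed cluster.

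Each ball covers a fraction $e^{-\Omega(r)}$ of the unit sphere. A given basis therefore contains such a tag with probability at most $2rne^{-\Omega(r)}=o(1)$. By Hoeffding's inequality, the fraction of such bases exceeds $c_0$ with probability $e^{-\Omega(r^5)}$.

An operator-norm $\beta_0$-net of $\mathcal O(p)$ has size $e^{O(p^2)}=e^{O(r^4)}$. Take a union bound over this net and over the clusters. With probability $1-o(1)$, for every orthogonal $Q$, at most $c_0n$ points $x$ have $xQ$ within $\beta_0$ of a point in a different cluster.

*Event 2: no pair of secrets explains $b$.* For fixed $s,s'\in\mathbb Z_N^k$, consider the inequalities
$$\Big|\,\big|\cos\big(2\pi(As)_i/N\big)\big|-\big|\cos\big(2\pi((As')_i-b_i)/N\big)\big|\,\Big|\le6\beta. \tag{C.10}$$
They are independent across $i$. By (C.9), at least $m/2$ of them hold with probability at most $2^m16^{-m/2}=2^{-m}$. There are $N^{2k}=2^{O(\ell^{d+3})}=2^{o(m)}$ pairs $(s,s')$. With probability $1-o(1)$, no pair satisfies (C.10) for $m/2$ indices.

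*Extracting an assignment.* Assume that both events hold, and that some $\Pi,Q$ have squared error below $c_0n$. Call a point $x$ of $X_0$ *good* if its partner $x'$ under $\Pi$ lies in the same cluster and satisfies $\|xQ-x'\|\le\beta_0$. By Markov's inequality and Event 1, at most a fraction $2c_0/\beta_0^2$ of the points are not good. Any two good points satisfy
$$|\langle x,y\rangle-\langle x',y'\rangle|\le\beta. \tag{C.11}$$

Draw a uniform $s$ and an independent uniform tag for each block. In every cluster, select the point with local assignment given by $\mathrm{Enc}(s)$ and with these tags, choosing uniformly among repeated points. Each selected point is uniform in its cluster. By Markov's inequality and (C.9), we can fix a selection with two properties:

- All but a fraction $12c_0/\beta_0^2$ of the selected points are good.
- $|\cos(2\pi(As)_i/N)|>6\beta$ for at least $3m/4$ indices $i$.

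Consider two good selected points whose clusters share variables. These clusters share no other kind of block, and the two points agree on every shared block. If their partners assigned different values to a shared variable, the inner product would decrease by at least $1/6$. This contradicts (C.11).

The partners of the good selected points therefore define a consistent partial assignment. Extend it arbitrarily. For each prime, it violates a fraction $O(c_0)$ of the equations. Apply Lemma 5 for each prime, and combine the resulting vectors into $s'\in\mathbb Z_N^k$.

For small $c_0$ and large $\ell$, at least three quarters of the indices $o=(i,\omega)$ now have the following property. The selected points $x\in P_o$ and $y\in P'_o$ are good, and their partners have local assignments $(As')_i$ modulo $q$ and $q'$.

For such an index, let $a\in[1/6,1]$ be the squared scale factor of the shared block. By (A.3),
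$$\langle x,y\rangle=a\cos\frac{2\pi(As)_i}N,\qquad\langle x',y'\rangle=a\chi\cos\frac{2\pi((As')_i-b_i)}N,$$
where $\chi\in\{0,1,-1\}$ is the inner product of the partners' tags. If the first cosine exceeds $6\beta$ in absolute value, then (C.11) excludes $\chi=0$ and implies (C.10). This happens for at least $m/2$ indices $i$, contradicting Event 2. ∎
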